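# Unlabeled Predictions for Strategyproof Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic strategyproof mechanisms that schedule $m$ jobs on $n$ unrelated machines with the help of a prediction. Cole, Gupta and Jangir obtain constant consistency and $O(n)$ robustness from a predicted makespan, one dual variable per machine, and one predicted machine per job. We ask whether a prediction has to say which job is which.

If it is exact, it does not. But if the mechanism must tolerate any fixed relative error, its consistency tends to at least $n$ as $m$ grows, which is no better than having no prediction. This holds even if it is told the whole matrix of processing times up to the order of the columns, along with any number of advice bits depending only on $n$. We assume only that its robustness is bounded by some function of $n$.

The proof shows that every such mechanism, on suitably padded inputs, assigns all jobs by one and the same single-job rule. This also gives a new proof of the Nisan–Ronen conjecture.

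## 1 Introduction

In the scheduling problem of Nisan and Ronen (2001), each of $n$ machines privately knows how long it needs for each of $m$ jobs. A mechanism collects reports, assigns the jobs and pays the machines. It should make truthful reporting a dominant strategy while keeping the makespan small. Sending each job to its fastest machine gives an $n$-approximation. Christodoulou et al. (2023) proved the conjecture of Nisan and Ronen that no deterministic strategyproof mechanism does better.

Predictions offer a way around this bound. A mechanism that receives one is judged by two ratios:

1. *Robustness*, its approximation ratio under an arbitrary prediction.
2. *Consistency*, its ratio under a correct prediction. In the *error-tolerant* version, the prediction need only be correct for some instance whose entries are within a factor $\eta>1$ of the true ones.

Following Xu and Lu (2022), Balkanski et al. (2023) achieved constant consistency and $O(n)$ robustness by predicting all $nm$ processing times. Cole et al. (2025) achieved this with a predicted makespan $\widehat T$, a predicted dual solution $\widehat\beta\in\mathbb R^n$, and a predicted machine $\widehat\varphi(j)$ for each job $j$.

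The map $\widehat\varphi$ plays a curious role in their work. It is the only part of the prediction that refers to individual jobs. The other two parts are *unlabeled*: they remain correct when the jobs are permuted. Moreover, their basic mechanism consults $\widehat\varphi$ only to break ties, and their error-tolerant mechanism only to break near-ties. This suggests a question: *does a prediction have to say which job is which?*

### 1.1 Our Results

For exact predictions the answer is no. Ties can be broken using the reports themselves, so the $n+1$ numbers $(\widehat T,\widehat\beta)$ already give the guarantees of Cole et al. (Appendix A). Our main result is that any error tolerance reverses the answer, for every unlabeled prediction.

**Theorem 1.1 (Informal Main Theorem).** *Fix $n$, a tolerance $\eta>1$, a robustness bound $\rho$ and an integer $b$. Suppose a deterministic strategyproof $\rho$-robust mechanism receives an arbitrary unlabeled prediction, together with $b$ bits chosen with full knowledge of the true instance. Then its error-tolerant consistency is at least $n-o(1)$ as $m\to\infty$.*

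The bound is tight, since ratio $n$ needs no prediction. The theorem also shows that no number of advice bits independent of $m$ improves on $n$ for robust mechanisms. The same holds for random bits in universally strategyproof mechanisms (Corollary 5.4).

The theorem follows from a structural result. Call a job *free* if some machine can process it in zero time. Inserting free jobs does not change the optimum.

**Theorem 1.2 (Informal Structure Theorem).** *For every deterministic strategyproof mechanism with a bounded approximation ratio, there is a monotone single-job rule $f$ with the following property. Every instance can be perturbed arbitrarily little and padded with free jobs so that the mechanism assigns each original job $u$ to machine $f(u)$. For finitely many mechanisms, one perturbation and one padding serve all of them.*

In particular, each of the mechanisms can be made to put $n$ nearly identical jobs on a single machine.

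The difficulty is that a general mechanism can price bundles of jobs, and can use some machines' reports to decide how to treat the others. We deal with this in two steps.

- We follow each job by a block of free jobs that cancels it from the viewpoint of every machine at once. The blocks are elements of a group of ultrafilters, which gives meaning to the inverse of a job (Section 3).
- We show by induction on the number of machines that the resulting limit rule treats its jobs independently (Section 4).

**Comparing the Prediction Models.** Cole et al. ask whether $O(n)$ predictions can suffice. With exact real numbers they do. They do not if they are unlabeled and may contain errors, or if their bit length is bounded in terms of $n$. In contrast, the error-tolerant mechanism of Cole et al. has consistency $O(\eta^2)$ and robustness $O(\eta^2n)$. So the labels account for the whole gap between constant and linear consistency.

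### 1.2 Other Related Work

Earlier lower bounds with predictions mostly concern mechanisms that minimize weighted reports job by job (Christodoulou et al., 2024; Chan et al., 2026). For general mechanisms with a labeled predicted matrix, Balkanski et al. (2023) show that consistency $1$ forces unbounded robustness. Chan et al. show that consistency $C$ forces robustness $\max\{n,C/(C-1)\}$. In online load balancing without incentives, one predicted weight per machine is useful even when it contains errors (Lattanzi et al., 2020).

Without predictions, Dobzinski and Sundararajan (2008) showed that a bounded ratio forces job independence on two machines. Ashlagi et al. (2012) proved the bound $n$ for mechanisms that treat machines symmetrically. We assume no symmetry of the mechanism. The proof of Christodoulou et al. (2023) uses free jobs, repeated jobs, and a characterization of mechanisms for two machines and two jobs. We use the first two ideas but not the third. In their instances each job has only two usable machines, whereas our hard jobs can use all $n$.

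For randomized mechanisms, Anastasiadis et al. (2026a) achieve $n/2+o(n)$ with universal strategyproofness. Anastasiadis et al. (2026b), Wang et al. (2026) and Li (2026) prove a lower bound of $(n+1)/2$ for truthfulness in expectation.

Li's locality theorem is the closest result to Theorem 1.2. It averages over paddings to obtain a deletion identity, our property (R2). It then repeats a job many times to show that each job's *marginal* assignment probabilities depend only on that job. Our proof has a similar outline. However, marginals cannot distinguish a random perfect matching from putting all jobs on one random machine. We need the joint assignment, so we obtain the deletion identity without averaging and prove independence by a different argument.

Idempotent ultrafilters on words are a standard tool of Ramsey theory (Bergelson et al., 1994; Hindman and Strauss, 2012). Our cancelling word is a relative of the Brunnian words used in picture-hanging puzzles (Demaine et al., 2014).

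## 2 Definitions

Let $M=\{1,\dots,n\}$ be the set of machines. A *job* is a vector $u\in\mathbb R_{\ge0}^n$. It is *free* if it has a zero entry, and *positive* otherwise. An *instance* is a finite sequence $p=u_1\cdots u_k$ of jobs, which we also view as an $n\times k$ matrix with rows $p_i$. It is positive if all its jobs are. We write $pq$ for concatenation.

For $I\subseteq M$, let $u^I$ be $u$ with the entries in $I$ set to zero, and let $u^i=u^{\{i\}}$. Likewise, $p^i$ is $p$ with row $i$ set to zero.

An assignment is a matrix $x\in\{0,1\}^{n\times k}$ with one $1$ in each column. Its makespan is $\mathrm{MS}(p,x)=\max_i x_i\cdot p_i$, and $\mathrm{OPT}(p)$ is the smallest makespan. A mechanism with assignment rule $x(\cdot)$ is *$\rho$-robust* if $\mathrm{MS}(p,x(p))\le\rho\,\mathrm{OPT}(p)$ throughout its domain. Mechanisms are deterministic unless stated otherwise.

### 2.1 Strategyproofness

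A machine's utility is its payment minus its true load. A mechanism is *strategyproof* if reporting the true row maximizes this utility, whatever the other machines report.

**Theorem 2.1 (Nisan and Ronen (2001), Saks and Yu (2005)).** *An assignment rule on the nonnegative, or on the positive, $n\times k$ matrices admits strategyproof payments if and only if it is monotone. That is, $(x_i(p)-x_i(p'))\cdot(p_i-p_i')\le0$ whenever $p$ and $p'$ differ only in row $i$.*

Consider a strategyproof mechanism on nonnegative instances. As in Anastasiadis et al. (2026b) and Li (2026), the *disutility* $V_i(p)$ is the truthful utility of machine $i$ at $p^i$ minus its truthful utility at $p$. A machine with true row $p'_i$ could report $p_i$, so
$$V_i(p')\le V_i(p)+x_i(p)\cdot(p_i'-p_i)\tag{1}$$
whenever $p$ and $p'$ differ only in row $i$. Hence $V_i$ is nondecreasing and $1$-Lipschitz in each entry of row $i$. By definition, $V_i(p^i)=0$.

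**Lemma 2.2 (Free Jobs Cost Nothing).** *If the mechanism is $\rho$-robust, then $0\le V_i(p)\le\sum_{j\text{ positive}}p_{ij}$.*

*Proof.* The lower bound holds because $V_i$ is nondecreasing. For the upper bound, set the entries of row $i$ in the positive jobs to zero. By the Lipschitz property, it suffices to show that $V_i(p)=0$ when all jobs are free.

Let $p(t)$ be $p$ with row $i$ scaled by $t\in(0,1]$. Its optimum is zero, so robustness gives $x_i(p(t))\cdot p_i=0$. By (1), $V_i(p)\le V_i(p(t))\le t\sum_jp_{ij}$. Let $t\to0$. ∎

### 2.2 Unlabeled Predictions

The *distortion* between positive matrices is $D(p,q)=\max_{i,j}\max\{p_{ij}/q_{ij},\,q_{ij}/p_{ij}\}$. We call $p$ an *$\eta$-shuffle* of $q$ if $D(p,q')\le\eta$ for some column permutation $q'$ of $q$.

**Definition 2.3 (Unlabeled Predictions).** A prediction model specifies a nonempty set $\Pi(q)$ of correct predictions for each positive instance $q$. It is *unlabeled* if $\Pi(q)$ is unchanged by permuting the jobs of $q$.

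Consider a mechanism that receives a prediction and $b$ advice bits. It is *$\alpha$-consistent with tolerance $\eta$* if, whenever $D(p,q)\le\eta$ and the prediction lies in $\Pi(q)$, some value of the bits gives makespan at most $\alpha\,\mathrm{OPT}(p)$ on $p$. Strategyproofness and robustness must hold for every fixed prediction and every fixed value of the bits.

The optimal makespan, the optimal dual variables of the machines, and the multiset of all jobs are unlabeled predictions.

## 3 A Limit of Padded Instances

In this section we replace a mechanism by a simpler object, in which a machine's disutility ignores the jobs that cost that machine nothing.

**Definition 3.1 (Menus).** A *menu* on $k$ jobs is a pair of maps $V:\mathbb R^k_{\ge0}\to\mathbb R$ and $x:\mathbb R^k_{>0}\to\{0,1\}^k$. We require that $V(0)=0$, that $V$ is nondecreasing and $1$-Lipschitz in each coordinate, and that
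$$V(y')\le V(y)+x(y)\cdot(y'-y)\qquad\text{for all }y\in\mathbb R^k_{>0},\ y'\in\mathbb R^k_{\ge0}.\tag{2}$$

**Definition 3.2 (Reduced Rules).** A *reduced rule* gives an assignment $x(p)$ for every positive instance, of any length. For each machine $i$ it also gives a function $V_i$ on the instances that are positive outside row $i$. These satisfy:

- **(R1)** With the other rows fixed, $V_i$ and $x_i$ form a menu as functions of row $i$.
- **(R2)** Deleting a job whose entry in row $i$ is zero does not change $V_i$.
- **(R3)** For some constants $B$ and $\rho$, if $x_{ij}(p)=1$ then $p_{ij}\le B+\rho\sum_l\min_a p_{al}$.

**Theorem 3.3 (Reduction).** *Let $x^1,\dots,x^K$ be strategyproof $\rho$-robust mechanisms defined on all instances. There are reduced rules $\bar x^1,\dots,\bar x^K$ with the following property. Into every positive instance $p$ one can insert free jobs so that, for all $s$, mechanism $x^s$ assigns the jobs of $p$ according to $\bar x^s(p)$.*

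### 3.1 A Group of Paddings

Let $W$ be the discrete monoid of all instances under concatenation. Let $F\subseteq W$ consist of the instances with only free jobs. We use the following standard facts (Hindman and Strauss, 2012, Chapters 1–4).

1. The space $\beta W$ of ultrafilters on $W$ is compact and contains $W$ as a dense subset. Every map $\Phi$ from $W$ to a compact Hausdorff space extends continuously to $\beta W$.
2. Concatenation extends to an associative product on $\beta W$, with
$$\Phi(\mu_1\cdots\mu_r)=\lim_{w_1\to\mu_1}\cdots\lim_{w_r\to\mu_r}\Phi(w_1\cdots w_r).$$
The map $\mu\mapsto\mu\nu$ is continuous for each $\nu\in\beta W$. The map $\mu\mapsto w\mu$ is continuous for each $w\in W$.
3. Every nonempty closed subsemigroup of $\beta W$ contains an idempotent.
4. The closed subsemigroup $\beta F$ has a minimal left ideal $\mathcal L$, and $\mathcal L$ is closed. For an idempotent $e\in\mathcal L$, the set $G=e\,(\beta F)\,e\subseteq\mathcal L$ is a group with identity $e$.

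Fix $\mathcal L$, $e$ and $G$. For a free job $u$, write $[u]=eue\in G$. Every idempotent $e'\in\mathcal L$ satisfies $ee'=e$, because minimality gives $\mathcal L=(\beta F)e'$.

Now fix one of the mechanisms, and extend its disutilities to maps $V_i:\beta W\to[0,\infty]$. For $g,g'\in\beta F$, define
$$g\preceq_i g'\quad\Longleftrightarrow\quad V_i(\mu g\nu)\le V_i(\mu g'\nu)\ \text{ for all }\mu,\nu\in\beta W.$$
This preorder is preserved by multiplication on either side by elements of $\beta F$. By continuity in $\mu$, it suffices to check the inequality for $\mu\in W$. For such $\mu$, the map $g'\mapsto\mu g'\nu$ is continuous. Hence every set $\{g':g\preceq_i g'\}$ is closed.

Write $g\sim_i g'$ if both $g\preceq_i g'$ and $g'\preceq_i g$. This is a congruence on the group $G$.

**Lemma 3.4 (Symmetry).** *If $g,g'\in G$ and $g\preceq_i g'$, then $g\sim_i g'$. In particular, $[u^i]\sim_i[u]$ for every free job $u$.*

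*Proof.* Let $t=g^{-1}g'$, so that $e\preceq_i t$. The set $Z=\{\lambda\in\mathcal L:t\preceq_i\lambda\}$ is closed and contains $t$. It is a semigroup, since for $\lambda,\lambda'\in Z$ we have
$$t=et\preceq_i tt\preceq_i\lambda\lambda'.$$
So $Z$ contains an idempotent $e'$, and $t=et\preceq_i ee'=e$. Multiplying on the left by $g$ gives $g'\preceq_i g$.

For the second claim, $u^i\preceq_i u$ because $V_i$ is nondecreasing in row $i$. Thus $[u^i]\preceq_i[u]$, and the first claim applies. ∎

### 3.2 Cancelling a Job

The options that a mechanism offers machine $i$ depend on a job $u$ only through $u^i$. To hide $u$ from machine $i$, we would like to follow it by $[u^i]^{-1}$. The next lemma gives a single padding that does this for all machines.

**Lemma 3.5 (Cancellation).** *For every job $u$ there is $h(u)\in G$, not depending on the mechanism, such that $h(u)\sim_i[u^i]^{-1}$ for all $i\in M$.*

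*Proof.* Consider the free group on symbols $y_I$ for $I\subseteq M$. The endomorphisms $\sigma_i:y_I\mapsto y_{I\cup\{i\}}$ commute and satisfy $\sigma_i^2=\sigma_i$. Define
$$\omega_0=y_\emptyset,\qquad \omega_t=\omega_{t-1}\,\sigma_t(\omega_{t-1})^{-1}\quad(1\le t\le n).$$
Then $\sigma_i(\omega_t)=1$ for all $i\le t$. For $i=t$ this follows from $\sigma_t^2=\sigma_t$. For $i<t$ it follows from commutativity and induction.

By construction $\omega_n=y_\emptyset\zeta$, where $\zeta$ involves only symbols $y_I$ with $I\ne\emptyset$. Hence $\sigma_i(\zeta)=y_{\{i\}}^{-1}$ for every $i$.

For $I\neq\emptyset$ the job $u^I$ is free. So $\psi(y_I)=[u^I]$ defines a homomorphism into $G$ from the subgroup generated by these symbols. Set $h(u)=\psi(\zeta)$. Lemma 3.4 gives $\psi(y_I)\sim_i\psi(\sigma_i(y_I))$, and therefore
$$h(u)\sim_i\psi(\sigma_i(\zeta))=[u^i]^{-1}.\qquad∎$$

### 3.3 The Limit Rule

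*Proof of Theorem 3.3.* Let $p=u_1\cdots u_k$ be positive. For $z_0,\dots,z_k\in F$, record how the $K$ mechanisms assign $u_1,\dots,u_k$ in the instance
$$z_0\,u_1\,z_1\cdots u_k\,z_k.$$
Let $(\bar x^1(p),\dots,\bar x^K(p))$ be the iterated limit of this record as $z_0\to e$ and $z_j\to h(u_j)$, in the order of Fact 2. The record takes finitely many values, so the limit is attained by some $z_0,\dots,z_k$. This is the required insertion.

It remains to show that each $\bar x=\bar x^s$ is a reduced rule. Using the disutilities of $x^s$, define
$$\bar V_i(u_1\cdots u_k)=V_i\big(e\,u_1[u_1^i]^{-1}\,u_2[u_2^i]^{-1}\cdots u_k[u_k^i]^{-1}\big).$$

*(R1).* The elements $[u_j^i]^{-1}$ do not depend on row $i$. So $\bar V_i$ is an iterated limit of functions of that row, each nondecreasing and $1$-Lipschitz in every entry. By Lemma 2.2, their values lie between $0$ and $\sum_jp_{ij}$. These properties pass to the limit.

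For (2), let $p$ be positive and let $p'=u_1'\cdots u_k'$ agree with $p$ outside row $i$. Lemma 3.5 gives
$$\bar V_i(p')=V_i\big(e\,u_1'h(u_1)\cdots u_k'h(u_k)\big),$$
including when $p'=p$. Apply (1) to $z_0u_1z_1\cdots u_kz_k$ and $z_0u'_1z_1\cdots u'_kz_k$, and take the limit that defines $\bar x(p)$. This yields (2).

*(R2).* Suppose $u_j=u_j^i$. The factors on both sides of $u_j$ lie in $G$, so we may replace $u_j$ by $eu_je=[u_j]$. This cancels against $[u_j^i]^{-1}$.

*(R3).* The limit assignment is attained on an instance with optimum $\mathrm{OPT}(p)\le\sum_l\min_ap_{al}$. Robustness gives (R3) with $B=0$. ∎

## 4 The Structure of Reduced Rules

We now show that a reduced rule assigns each job as it would if that job were alone. This can fail at ties, so we prove it for most points of a fine grid. Using finite grids also avoids any measurability assumption.

Fix an integer $U\ge1$ and let $\Gamma=\{1/L,2/L,\dots,U\}$ for an integer $L$. A *random* job or instance has independent entries, uniform in $\Gamma$. Limits are taken as $L\to\infty$, and "with high probability" means with probability tending to $1$.

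### 4.1 Comparing Menus

In a menu, fix positive values for all coordinates except $y_j$. Applying (2) in both directions shows that $x_j$ is nonincreasing in $y_j$, and that $V$ has slope $x_j$ wherever $x_j$ is constant. So there is a threshold $\theta\in[0,\infty]$, not depending on $y_j$, such that
$$V=\text{const}+\min(y_j,\theta),\qquad x_j=1\text{ if }y_j<\theta,\qquad x_j=0\text{ if }y_j>\theta.\tag{3}$$
Let $\mathbf 1_j$ be the $j$th unit vector. For uniform $y\in\Gamma^k$ and $\tau>0$, it follows that
$$\Pr\big[V(y+\tau\mathbf 1_j)-V(y)\ne\tau\,x_j(y)\big]\le\tau+1/L.\tag{4}$$

**Lemma 4.1 (Values and Assignments).** *Fix $k$. For each $L$, let $(V,x)$ and $(V',x')$ be random menus on $k$ jobs, drawn from a finite set. Let $y\in\Gamma^k$ be uniform and independent of the pair. Then*
$$\Pr[x(y)\ne x'(y)]\to0\quad\Longleftrightarrow\quad\mathbb E|V(y)-V'(y)|\to0.$$

*Proof.* Let $g=V-V'$. It is $1$-Lipschitz in each coordinate, and $g(0)=0$.

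Suppose that $\pi:=\Pr[x(y)\ne x'(y)]\to0$. By (4),
$$\mathbb E|g(y+\mathbf 1_j/L)-g(y)|\le(\pi+4/L)/L.$$
Let $y'$ be an independent copy of $y$. Change $y$ into $y'$ one coordinate at a time, and bound each change by the sum of the $UL$ absolute increments along that grid line. This gives
$$\mathbb E|g(y)-g(y')|\le kU(\pi+4/L)\to0.$$
Fix $\tau\in(0,1)$ and condition on $y'\in(0,\tau]^k$. This event has probability bounded away from zero, is independent of $(g,y)$, and implies $|g(y')|\le k\tau$. Hence $\limsup\mathbb E|g(y)|\le k\tau$. Let $\tau\to0$.

Conversely, suppose that $\mathbb E|g(y)|\to0$. Fix $\tau\in(0,1)$ and let $\tau_L=\lceil\tau L\rceil/L$. By (4), except with probability at most $3(\tau_L+1/L)$, the point $y+\tau_L\mathbf 1_j$ lies in $\Gamma^k$ and
$$g(y+\tau_L\mathbf 1_j)-g(y)=\tau_L\,(x_j(y)-x_j'(y)).$$
By Markov's inequality,
$$\Pr[x_j(y)\ne x'_j(y)]\le3(\tau_L+1/L)+2\,\mathbb E|g(y)|/\tau_L.$$
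The right side tends to $3\tau$. Let $\tau\to0$. ∎

### 4.2 Independence

**Theorem 4.2 (Independence).** *Fix $n$, $k$ and $U$. There is a sequence $\varepsilon_L\to0$ such that the following holds for every reduced rule on $n$ machines. With probability at least $1-\varepsilon_L$, each job of a random $k$-job instance goes to the machine that receives it when it is the only job.*

*Proof.* We use induction on $n$, for all $k$ at once. The case $n=1$ is trivial, so let $n\ge2$. Choose an arbitrary reduced rule for each $L$. It suffices to show that the failure probability tends to zero for every such choice.

Let $p$ be a random instance with $k$ jobs, and let $d$ be a further random job. We prove:
$$\text{with high probability, the jobs of }p\text{ are assigned in }pd\text{ as they are in }p.\tag{5}$$
Reversing the order of the jobs turns a reduced rule into a reduced rule, so the same then holds for $dp$. The theorem follows by deleting jobs from the two ends, one at a time.

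Fix a machine $i$. We show that, with high probability, it receives the same jobs of $p$ in both instances of (5).

**Step 1: Removing machine $i$.** For an instance $z$, let $z(H)$ be $z$ with every entry of row $i$ replaced by $H$. Fix a nonprincipal ultrafilter on the positive integers. Define $x(p\,z(\infty))$, and $V_a(p\,z(\infty))$ for $a\ne i$, as limits in $H$ along this ultrafilter. The limits of $V_a$ are finite by (R1).

The bound in (R3) for $p\,z(H)$ stays bounded as $H$ grows. So in the limit, machine $i$ receives no job of $z$. For fixed $p$, consider the limiting assignment of the jobs of $z$, together with
$$V_a^p(z):=V_a(p\,z(\infty))-V_a(p)\qquad(a\ne i).$$
This is a reduced rule on the machines $M\setminus\{i\}$. Indeed, (R2) passes to the limit, and it shows that $V_a^p(z)=0$ when row $a$ of $z$ is zero. The rest of (R1) also passes to the limit. Property (R3) holds with $B+\rho kU$ in place of $B$.

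The same construction with $p$ empty gives a reduced rule with functions $V_a^\emptyset$.

**Step 2: Appending a job that machine $i$ cannot take.** Fix $a\ne i$. Setting row $a$ of $p$ to zero and using (R1) and (R2), we see that both $V_a(p\,z(\infty))-V_a(z(\infty))$ and $V_a(p)$ lie in $[0,kU]$. Therefore
$$|V_a^p(z)-V_a^\emptyset(z)|\le kU\qquad\text{for every }z,\text{ of any length}.\tag{6}$$

Fix $r$. Let $v_1,\dots,v_r$ be further independent random jobs, and put
$$X_l=V_a^p(v_l)-V_a^\emptyset(v_l).$$
For $S\subseteq\{1,\dots,r\}$, let $v_S$ be the corresponding subsequence of jobs.

The induction hypothesis is uniform over reduced rules. So with high probability, both rules from Step 1 assign every job of $v_S$ as they would assign it alone. A sum of single-job menus is a menu, so Lemma 4.1, applied to row $a$ of $v_S$, gives
$$\mathbb E\Big|V_a^p(v_S)-\sum_{l\in S}V_a^p(v_l)\Big|\to0,$$
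and likewise for $V_a^\emptyset$. Combining these finitely many statements with (6),
$$\mathbb E\max_S\Big|\sum_{l\in S}X_l\Big|\le kU+o(1).$$
Splitting the $X_l$ by sign gives $r\,\mathbb E|X_1|\le2kU+o(1)$. Since $r$ is arbitrary, $\mathbb E|X_1|\to0$. In other words,
$$\mathbb E\big|V_a(p\,d(\infty))-\big(V_a(p)+V_a(d(\infty))\big)\big|\to0.$$

This compares two menus on $k+1$ jobs. By the other direction of Lemma 4.1, with high probability machine $a$ receives the same jobs of $p$ in $p\,d(\infty)$ as in $p$. This holds for every $a\ne i$. Every job is assigned, so it holds for $i$ as well.

The grid is finite, so there is an integer $H\ge U$ with $x(p\,d(H))=x(p\,d(\infty))$ for all grid values of $p$ and $d$. For this $H$, which may depend on $L$, with high probability
$$x_{ij}(p\,d(H))=x_{ij}(p)\qquad\text{for all }j\le k.\tag{7}$$

**Step 3: Appending an arbitrary job.** Fix $j\le k$ and let $\chi=x_{ij}(pd)$. Write $p[t]$ for $p$ with $p_{ij}$ replaced by $t$.

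*Case I: machine $i$ receives $d$ in $pd$.* By (R2), (2) and the Lipschitz property,
$$V_i(p[t])=V_i(p[t]\,d^i)\le V_i(pd)-d_i+\chi\,(t-p_{ij})\le V_i(p)+\chi\,(t-p_{ij}).$$

*Case II: machine $i$ does not receive $d$ in $pd$.* By (2), and since $V_i$ is nondecreasing,
$$V_i(p[t]\,d(H))\le V_i(pd)+\chi\,(t-p_{ij})\le V_i(p\,d(H))+\chi\,(t-p_{ij}).$$

Thus $\chi$ is a supergradient at $t=p_{ij}$ of one of the functions $t\mapsto V_i(p[t])$ and $t\mapsto V_i(p[t]\,d(H))$. By (3), except with probability at most $2/L$, both are differentiable there, with derivatives $x_{ij}(p)$ and $x_{ij}(p\,d(H))$. By (7), $\chi=x_{ij}(p)$ with high probability. A union bound over $i$ and $j$ proves (5). ∎

### 4.3 The Structure Theorem

A map $f:\mathbb R^n_{>0}\to M$ is *monotone* if $f(u)=i$ remains true when the $i$th entry of $u$ is lowered.

**Theorem 4.3 (Structure).** *Let $x^1,\dots,x^K$ be strategyproof $\rho$-robust mechanisms defined on all instances. There are monotone maps $f_1,\dots,f_K$ with the following property. For every positive instance $q=u_1\cdots u_k$ and every $\varepsilon>0$, one can increase each entry of $q$ by at most $\varepsilon$ and insert free jobs so that, for all $s$ and $j$, mechanism $x^s$ assigns the $j$th original job to $f_s(u_j)$.*

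*Proof.* The $K$-tuples of monotone maps form a closed subset of the compact product space $(M^K)^{\mathbb R^n_{>0}}$. Each pair $(q,\varepsilon)$ imposes a closed condition on the tuple, because it involves only finitely many coordinates. So it suffices to satisfy finitely many pairs at once.

We may assume these pairs share one $\varepsilon\le1$. Let $Q$ be the finite set of jobs occurring in them, and let $U$ exceed all their entries by at least $1$.

Take the reduced rules from Theorem 3.3. Let $\Phi(u)\in M^K$ list the machines that receive $u$ under these rules when it is the only job. Each coordinate of $\Phi$ is monotone by (R1).

Let $\Xi=\{1/L,\dots,\lfloor\varepsilon L\rfloor/L\}^n$, and let $\underline u$ be $u$ rounded down to multiples of $1/L$. For $u\in Q$, the box $\underline u+\Xi$ lies in $\Gamma^n$. Its points exceed $u$ by between $0$ and $\varepsilon$ in each entry.

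Call a point of this box *popular* if at least a fraction $\gamma=1/(2|Q|n^K)$ of the box has the same value of $\Phi$. At most a fraction $1/(2|Q|)$ of the box is not popular. So for some $\xi\in\Xi$, the point $\underline u+\xi$ is popular for every $u\in Q$. Define
$$(f_1(u),\dots,f_K(u))=\Phi(\underline u+\xi)\qquad\text{for all positive }u.$$
These maps are monotone.

Let $q=u_1\cdots u_k$ be one of our finitely many instances, and let $v_1\cdots v_k$ be a random instance. Consider the event that $v_j\in\underline u_j+\Xi$ and $\Phi(v_j)=\Phi(\underline u_j+\xi)$ for all $j$. For $L\ge2/\varepsilon$, its probability is at least $(\gamma(\varepsilon/2U)^n)^k$, which does not depend on $L$.

For large $L$, Theorem 4.2 therefore gives an outcome in this event on which every $\bar x^s$ assigns every $v_j$ to $f_s(u_j)$. Theorem 3.3 supplies the free jobs. ∎

## 5 The Lower Bound

The padding in Theorem 4.3 depends on the mechanisms, and the mechanisms depend on the prediction. To break this circle, we build one instance whose shuffles can absorb any fixed padding. The construction also removes all zero entries.

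### 5.1 The Predicted Instance

Fix $\eta>1$. For large $m$, let $t$ be the largest integer with $t+t(2t+1)^n\le m$, and let $\delta=\eta^{-t}$. As $m\to\infty$, we have $t\to\infty$ and $m\delta\to0$.

Let $\Sigma$ be the set of jobs whose entries lie in $\{\eta^{-t},\eta^{-t+1},\dots,\eta^t\}$, with at least one entry equal to $\delta$. A *filler* is a job with all entries equal to $\delta$. For an instance $w$ with at most $t$ jobs, let $E_m(w)$ be the positive $m$-job instance consisting of, in order:

1. the jobs of $w$, with $\delta$ added to every entry;
2. as many fillers as are needed to reach a total of $m$ jobs;
3. $t$ copies of $\Sigma$, in a fixed order.

Every added job has an entry $\delta$, so
$$\mathrm{OPT}(E_m(w))\le\mathrm{OPT}(w)+m\delta.\tag{8}$$
Let $\mathbf J$ be the $n\times n$ all-ones instance, and let $q_m=E_m(\mathbf J)$.

**Lemma 5.1 (Absorbing the Padding).** *Let $w$ be obtained from $\mathbf J$ by increasing entries by at most $\eta-1$ and inserting free jobs. For all large $m$, the instance $E_m(w)$ is an $\eta$-shuffle of $q_m$.*

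*Proof.* We match the jobs of $E_m(w)$ to those of $q_m$ with distortion at most $\eta$. The $n$ jobs coming from $\mathbf J$ are matched to their counterparts.

For large $m$, the instance $w$ has at most $t$ jobs, and its entries are at most $\eta^t-\delta$. For each free job of $w$, the instance $q_m$ has one extra filler. Reserve that filler and one copy of $\Sigma$ for this job.

Let $z_0$ be the free job with $\delta$ added. Obtain $z_1$ by rounding its entries down to powers of $\eta$. Let $z_{l+1}=\max(z_l/\eta,\delta)$ entrywise, stopping at the first $r\ge1$ for which $z_r$ is a filler. Then $z_1,\dots,z_r$ are distinct members of the reserved copy of $\Sigma$.

For $0\le l<r$, match $z_l$ in $E_m(w)$ to $z_{l+1}$ in $q_m$. Match $z_r$ in $E_m(w)$ to the reserved filler. Once this is done for every free job, match all remaining jobs to identical ones. ∎

### 5.2 Consistency

**Theorem 5.2 (Main Theorem).** *Fix $n$, $K$, $\rho$, $\eta>1$ and $\varepsilon>0$. The following holds for all sufficiently large $m$. For any $K$ strategyproof $\rho$-robust mechanisms on positive $m$-job instances, there is an $\eta$-shuffle $p$ of $q_m$ such that $\mathrm{OPT}(p)\le1+\varepsilon$ and all $K$ mechanisms have makespan at least $n$ on $p$.*

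*Proof.* Suppose that for infinitely many $m$ there is a counterexample $x^{m,1},\dots,x^{m,K}$. Fix a nonprincipal ultrafilter on these values of $m$. For any instance $w$, let $x^s(w)$ be the limit along it of the assignment that $x^{m,s}(E_m(w))$ gives to the jobs of $w$.

If $w$ and $w'$ differ only in row $i$, then $E_m(w)$ and $E_m(w')$ differ in the same entries by the same amounts. So $x^s$ is monotone, and it is strategyproof by Theorem 2.1. By (8) and $m\delta\to0$, it is $\rho$-robust.

Apply Theorem 4.3 to these mechanisms and the instance $\mathbf J$, with perturbation at most $\min\{\eta-1,\varepsilon/2\}$. The jobs of $\mathbf J$ are identical. So we obtain an instance $w$ on which each $x^s$ puts all $n$ original jobs on a single machine, while $\mathrm{OPT}(w)\le1+\varepsilon/2$.

For infinitely many $m$, all the mechanisms $x^{m,s}$ do the same on $p=E_m(w)$, and thus have makespan at least $n$. For large such $m$, Lemma 5.1 shows that $p$ is an $\eta$-shuffle of $q_m$, and (8) gives $\mathrm{OPT}(p)\le1+\varepsilon$. This contradicts the choice of the mechanisms. ∎

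Taking $K=1$ and $\rho=n$ recovers the lower bound of $n$ of Christodoulou et al. (2023). The next corollary is the formal version of Theorem 1.1.

**Corollary 5.3 (Unlabeled Predictions).** *Fix $n$, $b$, $\rho$, $\eta>1$ and $\varepsilon>0$, and let $m$ be sufficiently large. In any unlabeled prediction model, a strategyproof $\rho$-robust mechanism with $b$ advice bits that is $\alpha$-consistent with tolerance $\eta$ has $\alpha\ge n/(1+\varepsilon)$.*

*Proof.* Fix a prediction in $\Pi(q_m)$. The values of the bits give $K=2^b$ mechanisms. Let $p$ be the instance that Theorem 5.2 provides for them. The prediction is correct for every column permutation of $q_m$, and one of these is within distortion $\eta$ of $p$. Consistency therefore gives $n\le\alpha(1+\varepsilon)$. ∎

### 5.3 Bounded Randomness

**Corollary 5.4 (Random Bits).** *Fix $n$, $b\ge1$, $\rho$, $\eta>1$ and $\varepsilon\in(0,1)$, and let $m$ be sufficiently large. Consider a discrete distribution over strategyproof mechanisms on positive $m$-job instances. Suppose it has entropy at most $b$ bits and is $\rho$-robust in expectation. Then on some $\eta$-shuffle of $q_m$, its expected approximation ratio is at least $n(1-\varepsilon)/(1+\varepsilon)$.*

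*Proof.* Let $K=\lceil2^{b/\varepsilon}\rceil$. By the entropy bound, the mechanisms of probability less than $1/K$ have total probability at most $\varepsilon$. There are at most $K$ others, and each is $K\rho$-robust. Apply Theorem 5.2 to them. ∎

So any universally strategyproof mechanism with a ratio below $n$, such as that of Anastasiadis et al. (2026a) for large $n$, needs an amount of randomness that grows with the number of jobs.

## 6 Closing Remarks

The predicted assignment of Cole et al. is redundant when the other predictions are exact. Once any error must be tolerated, no unlabeled information can replace it in a robust deterministic mechanism.

Our lower bound has two limitations. First, the proof uses compactness, so it gives no explicit bound on $m$. It would be useful to know how fast the amount of labeled information must grow. Second, it assumes that the robustness is bounded independently of $m$, and we do not know whether this can be dropped.

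## A Exact Predictions Need No Labels

We show that the condition $\eta>1$ in Corollary 5.3 is necessary. The mechanism is that of Cole et al. (2025) with different tie-breaking, and the analysis follows theirs.

Fix $c>1$. Their dual program $D_c(T,p)$ maximizes $\sum_j\alpha_j-T\sum_i\beta_i$ subject to
$$\alpha_j\le\beta_ip_{ij}\ \text{ whenever }p_{ij}\le T,\qquad \sum_i\beta_i\le1,\qquad\beta_i\ge\frac1{cn},\qquad\alpha\ge0.$$
Their Lemmas 3.2 and 3.3, with complementary slackness, give the following fact. Let $T\ge\mathrm{OPT}(p)$ and let $(\alpha,\beta)$ be optimal. Then there is a fractional assignment of makespan at most $Tc/(c-1)$ that uses only pairs with $p_{ij}\le T$ and $\beta_ip_{ij}=\alpha_j$.

**Mechanism 1.** The input is the reports $p$ and a prediction $(\widehat T,\widehat\beta)$.

1. If $\sum_i\widehat\beta_i>1$ or $\min_i\widehat\beta_i<1/(cn)$, replace $\widehat\beta$ by $(1/n,\dots,1/n)$.
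2. For each job $j$, let $N_j$ be the set of minimizers of $\widehat\beta_ip_{ij}$ among the machines with $p_{ij}\le\widehat T$. If there is no such machine, let $N_j$ be the set of minimizers of $p_{ij}$.
3. Find a fractional assignment of minimum makespan in which each job $j$ uses only machines in $N_j$.
4. Round it by the algorithm of Shmoys and Tardos (1993). This keeps each job within its support, and increases each load by at most the largest processing time in the support.

**Proposition A.1 (Exact Predictions).** *Mechanism 1 is strategyproof and $cn$-robust. If $\widehat T=\mathrm{OPT}(p)$ and $\widehat\beta$ is part of an optimal solution of $D_c(\widehat T,p)$, its makespan is at most $(2+\frac1{c-1})\,\mathrm{OPT}(p)$.*

*Proof.* *Strategyproofness.* The set $N_j$ depends only on the reports for job $j$. If $i\in N_j$ and $p_{ij}$ strictly decreases, then $N_j$ becomes $\{i\}$. So every term of the sum in Theorem 2.1 is nonpositive, however the assignment is chosen within the sets $N_j$.

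*Robustness.* Let $a\in N_j$. We claim that $p_{aj}\le cn\widehat\beta_i\,p_{ij}$ for every machine $i$. If $p_{ij}\le\widehat T$, this follows from $\widehat\beta_ap_{aj}\le\widehat\beta_ip_{ij}$ and $\widehat\beta_a\ge1/(cn)$. Otherwise $p_{aj}\le p_{ij}$, and $cn\widehat\beta_i\ge1$.

Apply the claim with $i$ equal to the machine of $j$ in an optimal schedule, and sum over $j$. The total load is at most $cn\sum_i\widehat\beta_i\,\mathrm{OPT}(p)\le cn\,\mathrm{OPT}(p)$.

*Consistency.* By dual feasibility, the fractional assignment in the fact above uses only pairs with $i\in N_j$. So Step 3 finds makespan at most $\widehat Tc/(c-1)$, and Step 4 adds at most $\widehat T$. ∎
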